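# Deterministic Algorithms with Optimal Time and Adaptivity for 2-d Convex Programming and Nondegenerate 2-d LP-Type Problems

Claude

*Autonomous unpublished manuscript*

We give a deterministic algorithm for planar convex programs with $k$ compact constraints and a convex objective. It takes $O(k)$ time, counting a primitive operation as one step, and it issues its primitive operations in $O(\log k)$ nonadaptive rounds. More generally, for $2\le D\le k$, it can use $O(Dk)$ time and $O(\log k/\log D)$ rounds. We prove that this tradeoff is optimal for deterministic algorithms, even when a feasible point is given. On feasible programs the algorithm only compares the optima of pairs of constraints. The same upper bounds hold for every LP-type problem of combinatorial dimension two in which each subset has a unique basis, provided that the values of pairs can be evaluated and compared.

## 1. INTRODUCTION

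Randomized algorithms for low-dimensional optimization need very little from their input. Those of Clarkson [6] and of Sharir and Welzl [11] solve any *LP-type problem* of fixed combinatorial dimension with a linear expected number of operations. Deterministic algorithms have needed more structure. The derandomization of Chazelle and Matoušek [5], for example, assumes bounded VC dimension, which can fail already for convex sets in the plane.

Chan [4] studied the planar problem with unrestricted convex constraints:

> Given $k$ compact convex sets in $\mathbb R^2$ and an objective function, find the best point common to all the sets, or report that there is none.

His objective is linear, and he considers four primitive operations:

(R1) Find the optimum over the intersection of two constraints.

(R2) Test whether a point belongs to a constraint.

(D1) Find both the minimum and the maximum over the intersection of two constraints.

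(D2) Intersect a constraint with a line.

The randomized methods need only (R1) and (R2). Chan's deterministic algorithm uses $O(k\log k)$ operations (D1) and (D2), or $O(k\log k/\log\log k)$ if a feasible point is given. He asked whether a linear number suffices.

Two later lines of work bear on special cases. When a feasible point is given and the input is in general position, the optimum is a strict saddlepoint of the matrix of crossing abscissae arising in [4, Section 2.4]. Dallant's recent algorithm [8] therefore solves that case in linear time. Second, a problem whose bases take one constraint from each of two known classes resembles finding the sink of a two-dimensional grid with a unique sink orientation. That problem was studied by Barba *et al.* [2], and Sun, Zhang, and Zhang [12] solve it with an almost linear number of edge queries.

We obtain a linear bound for the general planar problem and strengthen it in two directions.

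The first concerns *generality*. Our algorithm uses no coordinates, lines, or separating halfplanes, and it solves the following abstract problem:

> Given an LP-type problem of combinatorial dimension two in which every subset has a unique basis, find an optimal basis by evaluating pairs of constraints and comparing their values.

It also handles convex programs with convex objectives, degenerate or not, and certain planar programs with nonconvex constraints. What these problems share is that the pairs of value at most any given threshold form a chordal graph.

The second concerns *adaptivity*. A *round* is a batch of primitive operations, all chosen before any of them is answered. The computation between rounds counts toward the running time but not toward the number of rounds. We achieve $O(k)$ time in $O(\log k)$ rounds, and $O(Dk)$ time in $O(\log k/\log D)$ rounds for $2\le D\le k$. For convex programs, no deterministic algorithm has an asymptotically better tradeoff, even with all four primitives and a feasible point. Randomized algorithms, in contrast, need only a constant expected number of rounds.

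Several ingredients are borrowed. Reweighting is due to Clarkson [6]. Expanders were used in deterministic linear programming by Ajtai and Megiddo [1]. Lemma 3.1 is a variant of Dirac's theorem [9] that minimal separators of chordal graphs are cliques. Lemma 2.1 is close to the description of chordal graphs by edge erasures due to Culbertson, Guralnik, and Stiller [7]. Our adversary follows the pattern of Valiant's lower bound for parallel maximum finding [13].

Section 2 defines the abstract problem and shows that it covers the cases above. Section 3 gives the algorithm, Section 4 proves the lower bound, and Section 5 lists open questions. Logarithms are to base 2, and we do not optimize constants.

## 2. CHORDAL PROGRAMS

### 2.1. *The Abstract Problem*

Let $H$ be a set of $k$ constraints. Suppose that each pair $\{a,b\}\subseteq H$ has a *value* $w(a,b)=w(b,a)$ in a totally ordered set; we allow $a=b$. A constraint $h$ *violates* $\{a,b\}$ if $w(a,h)>w(a,b)$ or $w(b,h)>w(a,b)$.

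The *threshold graph* $\Gamma_s$ joins distinct $a,b\in H$ whenever $w(a,b)\le s$. A *hole* is an induced cycle of length at least four, and a graph without holes is *chordal*. We call $(H,w)$ a *chordal program* if the following hold:

(A1) $w(a,a)\le w(a,b)$ for all $a,b$.

(A2) If neither $y$ nor $z$ violates $\{a,b\}$, then $w(y,z)\le w(a,b)$.

(A3) Every threshold graph is chordal.

To *solve* the program is to find a pair of maximum value. Evaluating $w$ on a pair is the primitive operation. An evaluation, a comparison of two values, and an arithmetic operation on $O(\log k)$-bit integers each take unit time.

### 2.2. *Three Sources of Chordal Programs*

An *LP-type problem* [11] assigns a value $w(S)$ to each $S\subseteq H$, subject to two conditions for $S\subseteq S'$. First, $w(S)\le w(S')$. Second (*locality*), if $w(S)=w(S')$ and adding $h$ increases $w(S')$, then adding $h$ also increases $w(S)$. A *basis* of $S$ is a minimal subset with the same value as $S$. The problem has combinatorial dimension at most two if no basis has more than two elements. We call it *nondegenerate* if every subset has a unique basis.

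LEMMA 2.1. *A nondegenerate LP-type problem of combinatorial dimension at most two is a chordal program, and a pair of maximum value contains its optimal basis.*

*Proof.* The value of a nonempty set is the largest value of a pair in it. This gives the second assertion, and (A1) is monotonicity. If neither $y$ nor $z$ violates $\{a,b\}$, then adding either one leaves the value of $\{a,b\}$ unchanged. By locality so does adding both, which gives (A2).

Suppose that (A3) fails. Choose a shortest hole among all threshold graphs, say in $\Gamma_s$. Let $\{a,b\}$ be a pair of nonconsecutive vertices of the hole with the least value $s'$; then $s'>s$.

The vertices $a,b$ split the hole into two arcs. Among the vertices of one arc, take a shortest path from $a$ to $b$ in $\Gamma_{s'}$ that avoids the edge $ab$. Together with $ab$ it forms an induced cycle shorter than the hole, hence a triangle $aby$. The other arc likewise gives a triangle $abz$.

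By (A2), $w(y,z)\le s'$. As $y$ and $z$ are nonconsecutive on the hole, $w(y,z)=s'$. Each single vertex of the hole has value at most $s$. Thus $\{a,b\}$ and $\{y,z\}$ are different bases of $\{a,b,y,z\}$, a contradiction. ∎

Now let $\varphi:\mathbb R^2\to\mathbb R$ be a convex objective. Order the points $p=(x,y)$ lexicographically by $(\varphi(p),x,y)$, and write $\preceq$ for this order. We assume that (R1) returns the $\preceq$-least point of the intersection, with its objective value, or reports that the intersection is empty.

LEMMA 2.2. *Let $H$ be a family of compact convex sets in $\mathbb R^2$ with a common point, and let $w(C,C')$ be the $\preceq$-least point of $C\cap C'$. Then $(H,w)$ is a chordal program, and its maximum value is the optimum of the convex program.*

*Proof.* Let $v(S)$ be the least point common to a subfamily $S$, and let $v^*=v(H)$. Property (A1) is clear. If $s\succeq v^*$, then $\Gamma_s$ is complete.

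Suppose that $s\prec v^*$, and put $\Lambda=\{p:p\preceq s\}$. This set is convex. Indeed, a point strictly between two points of $\Lambda$ has objective value less than $\varphi(s)$ unless both endpoints have value $\varphi(s)$, and in that case the lexicographic order on $(x,y)$ keeps it in $\Lambda$.

Since $v^*\notin\Lambda$, no two directions from $v^*$ to points of $\Lambda$ are opposite. These directions therefore lie in a circle with a point removed, which we identify with a line. For $C\in H$, the directions from $v^*$ to the convex set $C\cap\Lambda$ form a possibly empty interval $I_C$ of this line.

A subfamily $S$ has a common point in $\Lambda$ if and only if its intervals share a direction. For the nontrivial implication, choose a point of each $C\cap\Lambda$ on the common ray. The one nearest to $v^*$ belongs to every $C\in S$, because each $C$ is convex and contains $v^*$.

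Hence $\Gamma_s$ is an interval graph, and so it is chordal. Moreover, pairwise intersecting intervals have a common point. So if every pair in $S$ has value $\preceq s$, then $v(S)\preceq s$. It follows that $v(S)$ is the largest value of a pair in $S$.

In particular, a constraint that does not violate $\{C,C'\}$ contains the point $w(C,C')$. This proves (A2). ∎

The constraints need not be convex.

LEMMA 2.3. *Let $H$ be a family of compact sets in $\mathbb R^2$ with a common point. Suppose that each set meets every vertical line in a possibly empty interval. Suppose also that $C\cap C'$ is connected and has a unique leftmost point for all $C,C'\in H$. Let $w(C,C')$ be the abscissa of that point. Then $(H,w)$ is a chordal program, and the leftmost point of a pair of maximum value is the leftmost point common to $H$.*

*Proof.* Let $x^*$ be the abscissa of a common point. All values are at most $x^*$. For $s\le x^*$, connectedness shows that $w(C,C')\le s$ exactly when the sections of $C$ and $C'$ on the line $x=s$ intersect. This gives (A3), and (A1) is clear.

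On the line $x=w(C,C')$, the sections of $C$ and $C'$ share just one point. The section of a nonviolating constraint meets both of them, so it contains that point. This gives (A2) and the last assertion. ∎

## 3. THE ALGORITHM

Throughout the algorithm we keep a *record* $B$, a pair of largest value among those evaluated so far. It is initialized with an arbitrary pair and replaced only by a pair of strictly larger value.

We say that $a$ is *light with* $b$ if $w(a,b)\le w(B)$, and that a set is *light* if any two of its elements are light with each other. These properties persist as the record rises. Our goal is to make $H$ light.

We first find a light set that misses only a $1/\mathrm{polylog}\,k$ fraction of $H$. We then merge the missing constraints into it.

### 3.1. *Finding a Large Light Set*

LEMMA 3.1. *Suppose that $w(x,x)<s$, $w(x,y)\le s$, and $w(x,z)\le s$. Suppose also that there is a sequence $y=h_0,\dots,h_\ell=z$ in which consecutive terms have value at most $s$, and $w(x,h_i)\ge s$ for $0<i<\ell$. Then $w(y,z)\le s$.*

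*Proof.* Assume that $w(y,z)>s$, and take a shortest such sequence. It is an induced path in $\Gamma_s$ with $\ell\ge2$. The vertex $x$ is not an end of the path, since $w(y,z)>s$. It is not interior, since $w(x,x)<s$.

In $\Gamma_s$, the vertex $x$ is adjacent to both ends. It must then be adjacent to every $h_i$; otherwise $x$ and the subpath between two successive neighbors of $x$ would form a hole. In particular, $w(x,h_1)=s$, and neither $h_0$ nor $h_2$ violates $\{x,h_1\}$. By (A2), $w(h_0,h_2)\le s$. This contradicts the path being induced. ∎

We use the expanders of Gabber and Galil [10]. For every square $N$, these give a bounded-degree graph on $N$ vertices, constructible in $O(N)$ time, in which every set of at most $N/2$ vertices grows by a fixed factor greater than 1 when its neighbors are added.

Balls of radius $O(\log(1/\varepsilon))$ around two sets of at least $\varepsilon N$ vertices then each contain more than $N/2$ vertices, and so they meet. Join all vertices within twice this radius. In $\varepsilon^{-O(1)}N$ time we obtain a graph $X$ in which *any two disjoint sets of at least $\varepsilon N$ vertices are joined by an edge*.

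LEMMA 3.2. *There is an absolute integer constant $c\ge1$ with the following property. Given $0<\delta<1$ and a set $S$ of $n$ constraints with positive weights, we can find, in two rounds and $O(\delta^{-c}n)$ time, a light subset that misses at most a $\delta$ fraction of the total weight.*

*Proof.* Put $\varepsilon=\delta/48$. If $n<1/\varepsilon$, evaluate all pairs and return $S$.

Otherwise scale the weights to have sum $n$, and replace each constraint by as many copies as its weight, rounded up. Add further copies to bring their number to a square $N$ with $n\le N\le8n$. It suffices to find a light set that accounts for all but $6\varepsilon N\le\delta n$ of the copies.

Build $X$ on the copies and evaluate its edges. Let $\{a,b\}$ be an edge of largest value $t$. In the second round, evaluate $w(a,h)$ and $w(b,h)$ for all $h\in S$.

*Case* 1. For both choices of $x\in\{a,b\}$, fewer than $3\varepsilon N$ copies $h$ have $w(x,h)>t$. Return the constraints that do not violate $\{a,b\}$. They form a light set by (A2).

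*Case* 2. For some $x\in\{a,b\}$, at least $3\varepsilon N$ copies have $w(x,h)>t$. By linear-time selection [3], find the set $U$ of the $\lceil3\varepsilon N\rceil$ copies with the largest values $w(x,h)$. Let $s>t$ be the least of these values.

The induced graph $X[U]$ has a component $U'$ with at least $\varepsilon N$ vertices. Otherwise its components could be grouped into two sets of at least $\varepsilon N$ vertices with no edge between them. Return the constraints having a copy outside $U$ with a neighbor in $U'$. Fewer than $\varepsilon N$ copies outside $U$ lack such a neighbor, so at most $5\varepsilon N$ copies are missed.

Any two returned constraints $y,z$ satisfy $w(x,y),w(x,z)\le s$. They are joined by a walk through $U'$ whose edges have value at most $t$. Since $w(x,x)\le t<s$, Lemma 3.1 gives $w(y,z)\le s$. The value $s$ has been evaluated, so the returned set is light. ∎

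All weights below will be ratios of $O(\log k)$-bit integers. Clarkson's reweighting [6] already gives an algorithm that is efficient for small subsets.

LEMMA 3.3. *For an integer $16\le\Delta\le k$, a set of $n\le k$ constraints can be made light in $O(\log k/\log\Delta)$ rounds and $O(\Delta^c n\log k)$ time.*

*Proof.* Start with unit weights, and repeat the following $T=\lfloor4\log_\Delta k\rfloor+1$ times. Apply Lemma 3.2 with $\delta=1/\Delta$, and multiply the weight of every missed constraint by $\Delta$. The total weight at most doubles each time, so it ends at most $k2^T\le k\Delta^{T/4}$.

If some pair is still not light, then at least one of its members was missed in each iteration. One member therefore has weight at least $\Delta^{T/2}$. This implies $\Delta^{T/4}\le k$, contrary to the choice of $T$. ∎

### 3.2. *Merging with Small Losses*

Lemma 3.2 misses a constant fraction of the constraints at linear cost. We now reduce this fraction to $1/\mathrm{polylog}\,k$, still at linear cost.

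Consider two disjoint light sets $R$ and $G$, whose elements we call *rows* and *columns*. We want to certify that most columns are light with almost all rows.

The idea is to hold two batches of columns. A *reserve*, obtained cheaply from Lemma 3.2, is light with most rows. A smaller batch, obtained recursively, is light with the remaining rows. After one scan of the rows, (A2) certifies one of the two batches for all rows. If it is the reserve, its larger size pays for the wasted recursive work.

LEMMA 3.4. *Fix an integer $K\ge8$, and let $L\ge1$ and $n\ge36K^{L+1}$. Let $R$ and $G$ be disjoint light sets of at most $n$ constraints each, with $B\subseteq R\cup G$. In $O(n)$ time and $O(4^L)$ rounds, we can discard $O((4/K)^Ln)$ rows and retire all but at most $n/(4K)$ columns, so that each retired column is light with every row not discarded. The implied constants depend only on $K$.*

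*Proof.* For $0\le i\le L$, put

$$r_i=\frac n{K^i},\qquad b_i=4^{L-i}\left\lfloor\frac n{36K\,4^L}\right\rfloor .$$

Then $n/(72K)\le b_0\le n/(36K)$ and $r_i=O(2^{-i}b_i)$.

We maintain nested row sets $R=R_0\supseteq R_1\supseteq\cdots$ with $|R_i|\le r_i$. A level $i<L$ is *active* if $R_{i+1}$ and a reserve $A_i$ are currently defined. Initially no level is active, and all columns are in a *pool*. Sets of columns are kept as linked lists, and discarded rows are marked as absent from every $R_i$.

The procedure $\mathrm{Batch}(L)$ discards the rows of $R_L$ that are not in $B$, leaving at most two. It removes $b_L$ columns from the pool, evaluates them against the remaining rows of $R_L$, and returns them.

For $i<L$, the procedure $\mathrm{Batch}(i)$ is as follows.

1. If level $i$ is inactive, activate it. Take $4b_i$ columns from the pool, each with weight $1/(4b_i)$, and give each row of $R_i$ weight $1/r_i$. Apply Lemma 3.2 to these rows and columns with $\delta=1/(4K)$, obtaining a light set $Z$. Keep $2b_i$ columns of $Z$ as $A_i$, and put the other columns back in the pool. Set $R_{i+1}=(R_i\setminus Z)\cup(B\cap R)$.
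2. Call $\mathrm{Batch}(i+1)$ repeatedly, collecting the returned columns in a list $E$, until $|E|\ge b_i$.
3. Evaluate all pairs between $B$ and $R_i$. If the record does not change, return $E$.
4. Otherwise, put $E$ and all reserves of deeper levels back in the pool. Deactivate level $i$ and all deeper levels, and return $A_i$.

While more than $n/(4K)$ columns are unretired, we call $\mathrm{Batch}(0)$ and retire the columns it returns.

*Sizes.* In step 1 the total weight is at most 2, so the missed weight is at most $1/(2K)$. Thus $Z$ has enough columns, and $|R_{i+1}|\le r_i/(2K)+2\le r_{i+1}$.

By induction, $\mathrm{Batch}(i)$ returns between $b_i$ and $2b_i$ columns. Step 2 makes between two and four calls and ends with $|E|<\frac32b_i$.

The reserves and the lists $E$ together hold fewer than $\frac72\sum_i b_i<5b_0$ columns, and each request to the pool is for at most $4b_0$. Since $9b_0\le n/(4K)$, every request can be met.

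*Correctness.* As $R$ and $G$ are light, every new record consists of one row and one column. We claim the following:

(i) On entering and leaving each call, $B\cap R\subseteq R_j$ for every defined $R_j$.

(ii) When $\mathrm{Batch}(i)$ returns, no row of $R_i$ violates $B$, and each returned column is light with every row of $R_i$.

For (i), note that a call at level $i$ evaluates no row outside $R_i$. Step 1 puts the rows of $B$ into $R_{i+1}$, and a change of record in step 3 makes the deeper sets undefined. No row is discarded while it belongs to $B$.

For (ii) at level $L$, all pairs between the returned columns and $R_L$ have been evaluated. If the record is unchanged, then $R_L\subseteq B$. If it has changed, its column is one of those just evaluated. In either case no row of $R_L$ violates it.

Now let $i<L$. After step 3 no row of $R_i$ violates the record, because $R$ is light and all the other relevant pairs were just evaluated. By (A2), it remains to show that no returned column violates the record. Since $G$ is light, we need only check these columns against the rows in $B$.

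- If the record is unchanged in step 3, its rows lie in $R_{i+1}$ by (i). The columns of $E$ are light with these rows by induction.
- If the record changes, its new row violated the previous record. By (ii) for the last call to $\mathrm{Batch}(i+1)$, this row lies in $R_i\setminus R_{i+1}$. It therefore belongs to the light set $Z$ from which $A_i$ was taken.

This proves (ii), and the case $i=0$ is the required property of the retired columns.

*Cost.* For a suitable constant $\kappa$, the following charges cover all the work:

- $\kappa b_L$ for each call at level $L$;
- $\kappa b_i$ for each activation of level $i$;
- $\kappa2^{-i}b_i$ for the other nonrecursive work of each call at level $i<L$.

The last charge suffices because that work is $O(r_i+L-i)=O(r_i)$.

An *epoch* of a level lasts from an activation until the next deactivation, or until the end. A *run* of level $i$ consists of the calls to $\mathrm{Batch}(i)$ during one epoch of level $i-1$; all calls to $\mathrm{Batch}(0)$ form one run. Put $\lambda_L=3\kappa$ and $\lambda_i=\lambda_{i+1}+2^{-i}\kappa$. We claim that a run of level $i$ that returns $N$ columns is charged at most

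$$\lambda_iN+\tfrac43\kappa b_i,$$

including its recursive calls.

This is clear for $i=L$. For $i<L$, the charges of the third kind at level $i$ total at most $2^{-i}\kappa N$. To bound the others, divide the run into epochs of level $i$.

Consider an epoch that returns $N'$ columns through step 3 and then ends in step 4. It contains one activation and one run of level $i+1$, and that run returns at most $N'+\frac32b_i$ columns. By induction, the charge is at most

$$\kappa b_i+\lambda_{i+1}\bigl(N'+\tfrac32b_i\bigr)+\tfrac43\kappa b_{i+1}\ \le\ \lambda_{i+1}(N'+2b_i),$$

where we used $b_{i+1}=b_i/4$ and $\lambda_{i+1}\ge3\kappa$. This epoch returns exactly $N'+2b_i$ columns.

Only the last epoch of the run can end without reaching step 4 at level $i$. If it returns $N'$ columns, its charge is at most $\lambda_{i+1}N'+\frac43\kappa b_i$. Summing proves the claim.

Since $\lambda_0\le5\kappa$, the total charge is $O(n)$. There are consequently $O(n/b_L)=O(4^L)$ calls at level $L$, and each discards at most $r_L$ rows. Every other call makes at least two recursive calls, so there are $O(4^L)$ calls in all. Each call uses $O(1)$ rounds of its own. ∎

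LEMMA 3.5. *For every fixed positive integer $\gamma$, we can find a light set containing all but $O(k/\log^\gamma k)$ constraints in $O(k)$ time and $O(\sqrt{\log k})$ rounds.*

*Proof.* Put $K=2^{6\gamma+2}$ and $L=\lceil\frac16\log\log k\rceil$. We may assume that $k\ge36K^{2L+1}$, since this fails only for bounded $k$.

The following procedure $\mathrm{Reduce}(S,d)$ takes a set of at most $n=k/K^d$ constraints and returns a light subset of it. If $d=L$, it returns the empty set. Otherwise it performs four steps.

1. Use Lemma 3.2 to find a light set $Z\subseteq S$ with $|S\setminus Z|\le n/(2K)$. Let $F=\mathrm{Reduce}(S\setminus Z,d+1)$.
2. Put $R=F\cup B$ and evaluate all pairs between $B$ and $R$. Now $R$ is light and contains the record.
3. Apply Lemma 3.4 to $R$ and $G=Z\setminus R$. Let $S'$ consist of the unretired columns and the undiscarded rows that belong to $S$.
4. Return the retired columns together with $\mathrm{Reduce}(S',d+1)$.

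The second recursive call is legitimate because $|S'|\le n/(4K)+n/(2K)+2\le n/K$. The retired columns are light with one another and with all of $S'$, so the returned set is light.

We call $\mathrm{Reduce}(H,0)$. The time is $\sum_d O(2^dk/K^d)=O(k)$, and the number of rounds is $O(2^L4^L)=O(\sqrt{\log k})$.

A constraint is lost only at depth $L$ or by being discarded in Lemma 3.4. The number lost is therefore at most

$$\frac{2^Lk}{K^L}+\sum_{d<L}2^d\cdot O\!\left(\Bigl(\frac4K\Bigr)^L\frac k{K^d}\right)=O\!\left(\Bigl(\frac4K\Bigr)^Lk\right)=O\!\left(\frac k{\log^\gamma k}\right).\qquad∎$$

### 3.3. *Merging a Small Set with a Large One*

When the rows are few, we can afford to examine all of them in every round. We reweight the rows while examining only a small part of the columns at a time.

LEMMA 3.6. *Let $k$ be sufficiently large, and let $H$ be partitioned into nonempty light sets $Y$ and $Q$. Let $G\subseteq Q$ have size $q\ge\sqrt k$, and let $\Delta$ be an integer with $256\le\Delta\le\log^2k$. In $O(\log k/\log\Delta)$ rounds and $O(\Delta^{3c}(q+|Y|\log k))$ time, we can identify all but at most $q/\Delta$ elements of $G$ as being light with every element of $Y$.*

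*Proof.* Call the elements of $Y$ rows and those of $G$ columns. Put

$$T=\lceil8\log k/\log\Delta\rceil,\qquad m=\lceil\log\Delta\rceil+2.$$

Then $T^m=2^{O((\log\log k)^2)}\le q$. Label the columns with strings in $\{1,\dots,T\}^m$ as evenly as possible, so that each string is used at least once and at most $2q/T^m$ times. Let $G_j$ be the set of columns whose label contains $j$. Note that $\sum_j|G_j|\le mq$.

Give every row weight 1. For $j=1,\dots,T$, apply Lemma 3.2 to $Y\cup G_j$ with $\delta=1/(4m\Delta)$. For this call, scale the row weights to have sum 1, and give the columns equal weights with sum 1. Let $Z_j$ be the light set found, and multiply the weight of each row outside $Z_j$ by $\Delta$.

The missed rows carry at most a $2\delta\le1/\Delta$ fraction of the row weight. The total row weight thus ends at most $k2^T$. Hence any one row is missed in at most

$$\frac{\log k+T}{\log\Delta}\le\frac T4$$

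iterations. The number of columns missed in at least one iteration is at most $2\delta mq=q/(2\Delta)$.

Finally, evaluate all pairs between $B$ and $Y$. Since $Y$ is light, no row violates the resulting record. Call $j$ *good* if $Z_j$ contains every row of this record. The record has at most two rows, so at most $T/2$ indices are not good.

If $j$ is good, a column of $Z_j$ is light with both members of the record, since each member lies in $Z_j$ or in $Q$. By (A2), such a column is light with every row. We report all these columns.

An unreported column either was missed in some iteration or has no good index in its label. There are at most $(T/2)^m\cdot2q/T^m\le q/(2\Delta)$ columns of the second kind, so at most $q/\Delta$ are unreported.

We used $O(T)$ rounds and $O((m\Delta)^c(T|Y|+mq))$ time. This is within the stated bound because $m\le\Delta$. ∎

### 3.4. *The Main Theorem*

THEOREM 3.7. *For every $D$ with $2\le D\le k$, a chordal program with $k$ constraints can be solved deterministically in $O(Dk)$ time and $O(\log k/\log D)$ rounds. In particular, it can be solved in $O(k)$ time and $O(\log k)$ rounds.*

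*Proof.* For bounded $k$, evaluate all pairs. If $D\ge\log^2k$, apply Lemma 3.3 to $H$ with $\Delta=\max\{16,\lfloor D^{1/(2c)}\rfloor\}$. This takes $O(\sqrt D\,k\log k)=O(Dk)$ time and $O(\log k/\log D)$ rounds.

Assume now that $D<\log^2k$, so that $\log k/\log\log k=O(\log k/\log D)$. Apply Lemma 3.5 with $\gamma=6c+1$ to obtain a light set $Q$, and put $Y=H\setminus Q$. If $Y$ is empty, we are done. Otherwise make $Y$ light by Lemma 3.3 with $\Delta=\lceil\log k\rceil$. So far we have used $O(k)$ time and $O(\log k/\log\log k)$ rounds.

Starting with $G=Q$, repeatedly apply Lemma 3.6 and remove the reported elements from $G$. Stop as soon as $|G|\le k/\log^{c+1}k$. Begin with

$$\Delta=\Delta_0=\max\{256,\lfloor D^{1/(3c)}\rfloor\}.$$

Use each value of $\Delta$ for a *stage* of $3c+1$ applications, and then square it.

A full stage shrinks $G$ by a factor of at least $\Delta^{3c+1}$. So $\Delta$ is squared only when $\Delta<\log k$, and it always remains in the range allowed by the lemma.

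Squaring $\Delta$ multiplies $\Delta^{3c}$ by $\Delta^{3c}$. The product $\Delta^{3c}|G|$ therefore drops by a factor of at least 256 from the start of one stage to the start of the next. These terms of the running time sum to $O(\Delta_0^{3c}k)=O(Dk)$. The terms $\Delta^{3c}|Y|\log k$ sum to $O(|Y|\log^{6c+1}k)=O(k)$. The number of rounds is

$$\sum_{i\ge0}O\!\left(\frac{\log k}{2^i\log\Delta_0}\right)=O\!\left(\frac{\log k}{\log D}\right).$$

At the end, $|Y\cup G|=O(k/\log^{c+1}k)$. Make this set light by Lemma 3.3 with $\Delta=\lceil\log k\rceil$, using $O(k)$ time and $O(\log k/\log\log k)$ rounds.

The sets $Q$ and $Y\cup G$ are now light, and every element of $Q\setminus G$ is light with every element of $Y$. Thus $H$ is light, and the record has maximum value. ∎

COROLLARY 3.8. *The bounds of Theorem 3.7 hold for the following problems:*

(a) *nondegenerate LP-type problems of combinatorial dimension at most two, given evaluation and comparison of the values of pairs;*

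(b) *planar programs satisfying the hypotheses of Lemma 2.3, given the leftmost point of the intersection of any two constraints;*

(c) *planar convex programs with compact constraints and a convex objective, feasible or not, given* (R1) *with lexicographic tie-breaking and* (R2).

*Proof.* Parts (a) and (b), and the feasible case of (c), follow from Lemmas 2.1–2.3.

If feasibility is unknown in (c), run the algorithm with the time and round limits that hold for feasible inputs. Report infeasibility if (R1) finds an empty intersection or if the algorithm does not finish normally within these limits.

Otherwise, test the optimum of the returned pair against all constraints, in one further round of (R2). If it passes, it is feasible and optimal for a relaxation, hence optimal. If it fails, the program is infeasible, because the algorithm is correct on feasible inputs. ∎

## 4. A LOWER BOUND ON THE NUMBER OF ROUNDS

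We now show that the tradeoff cannot be improved for convex programs. The algorithm may perform arbitrary computations between rounds. The instances used may contain repeated constraints.

THEOREM 4.1. *Let $k$ be even and let $D\ge1$ be an integer. Suppose that a deterministic algorithm solves every planar convex program with $k$ compact constraints and a linear objective, using at most $Dk$ operations* (R1), (R2), (D1), *and* (D2). *Then it uses more than $\log(k/2)/\log(4D)$ rounds on some input, even if a feasible point is given.*

*Proof.* The objective is to minimize $y$. Every constraint has the form

$$\{(x,y): |x|\le1,\ \phi(x)\le y\le5\},$$

where $\phi<5$ is smooth and $\phi''>0$. Half of the constraints are *falling*, with $\phi'<0$, and initially have $\phi(x)=x^2-3x$. The other half are *rising*, with $\phi'>0$, and initially have $\phi(x)=x^2+3x$. The point $(0,5)$ will always be feasible.

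The adversary calls each constraint *live* or *dead*; initially all are live. The live falling constraints share one function $f$, and the live rising constraints share one function $g$. A dead constraint never changes, and it contains the live constraints of its type. While both types have live members, the optimum is the crossing point $v$ of $f$ and $g$.

Let $\Pi$ be the union of all lines and points submitted to (D2) and (R2) so far, together with all points returned by (R1) and (D1). It is a finite union of lines and points. We maintain $v\notin\Pi$.

The adversary can *raise* the live constraints without invalidating any earlier answer, as follows. Choose an open disk about $v$ that misses $\Pi$ and the line $y=5$. Choose a smooth function $\psi\ge0$ that is positive at the abscissa of $v$ and is supported in a sufficiently small subinterval of $(-1,1)$. For any point $v'$ sufficiently close to $v$ and strictly above both graphs, there are small $\varepsilon,\varepsilon'>0$ such that $f+\varepsilon\psi$ and $g+\varepsilon'\psi$ pass through $v'$. Replace $f$ and $g$ by these functions.

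The required signs of the derivatives are preserved, and the constraints lose only points inside the disk. Since they only shrink and lose no point of $\Pi$ or of the top edge, all earlier answers remain correct. The possible points $v'$ include an open set, so $v'$ can avoid any given finite collection of lines and points.

Consider a round containing $M$ operations on pairs, and suppose that $q$ rising constraints are live. The adversary responds in three steps.

1. It keeps alive the $\lfloor q/(4D)\rfloor$ live rising constraints that occur in the fewest operations pairing them with live falling constraints. It kills the other rising constraints.
2. It kills every falling constraint paired in this round with a surviving rising constraint. At most $M/(4D)$ constraints die in this step.
3. It raises the live constraints, choosing $v'$ off $\Pi$ and off the lines and points submitted in this round. It then answers the round truthfully for the resulting instance.

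No point returned by (R1) or (D1) equals $v'$. The maximum in (D1) lies on $y=5$. The minimum for two constraints of the same type lies on $x=\pm1$. The minimum for two constraints of opposite types lies on both graphs; one of these constraints is dead, and its graph passes strictly below $v'$. The invariant is therefore restored.

Over the whole execution, at most $Dk/(4D)=k/4$ falling constraints die. After $r$ rounds, $\lfloor k/(2(4D)^r)\rfloor$ rising constraints are live. If $(4D)^r\le k/2$, both types still have live members. One more raise then gives a second instance that agrees with all the answers but has a different optimum. So the algorithm cannot have finished. ∎

*Remark.* Randomization avoids this bound. Clarkson's sampling algorithm [6] reduces a two-dimensional problem to a constant expected number of subproblems of size $O(\sqrt k)$, each followed by one pass of violation tests. Each subproblem can be solved in a single round by evaluating all its pairs. This gives $O(k)$ expected operations in $O(1)$ expected rounds.

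## 5. CONCLUSIONS

For planar convex programming with $O(Dk)$ primitive operations, where $2\le D\le k$, the optimal deterministic number of rounds is $\Theta(\log k/\log D)$. The upper bound uses only locality and the chordality of the threshold graphs. It thus extends to all nondegenerate LP-type problems of combinatorial dimension two.

Several questions remain. Degenerate abstract LP-type problems can have threshold graphs with holes, and our proof does not cover them. We also compare the values of unrelated pairs, and we do not know whether violation tests alone allow linear time. Our round bound concerns only the primitive operations; a matching bound on parallel running time would require parallelizing the computation between rounds. Finally, can nondegenerate LP-type problems of combinatorial dimension three be solved in deterministic linear time?

## REFERENCES

1. M. Ajtai and N. Megiddo, A deterministic poly(log log $N$)-time $N$-processor algorithm for linear programming in fixed dimension, *SIAM J. Comput.* **25** (1996), 1171–1195.
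2. L. Barba, M. Milatz, J. Nummenpalo, and A. Thomas, Deterministic algorithms for unique sink orientations of grids, *in* "Proc. COCOON 2016," Lecture Notes in Computer Science, Vol. 9797, pp. 357–369, 2016.
3. M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, Time bounds for selection, *J. Comput. System Sci.* **7** (1973), 448–461.
4. T. M. Chan, Deterministic algorithms for 2-d convex programming and 3-d online linear programming, *J. Algorithms* **27** (1998), 147–166.
5. B. Chazelle and J. Matoušek, On linear-time deterministic algorithms for optimization problems in fixed dimension, *J. Algorithms* **21** (1996), 579–597.
6. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. Assoc. Comput. Mach.* **42** (1995), 488–499.
7. J. Culbertson, D. P. Guralnik, and P. F. Stiller, Edge erasures and chordal graphs, arXiv:1706.04537, 2017.
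8. J. Dallant, An optimal deterministic algorithm for finding a strict saddlepoint, arXiv:2607.22312, 2026.
9. G. A. Dirac, On rigid circuit graphs, *Abh. Math. Sem. Univ. Hamburg* **25** (1961), 71–76.
10. O. Gabber and Z. Galil, Explicit constructions of linear-sized superconcentrators, *J. Comput. System Sci.* **22** (1981), 407–420.
11. M. Sharir and E. Welzl, A combinatorial bound for linear programming and related problems, *in* "Proc. 9th Sympos. Theoret. Aspects Comput. Sci.," Lecture Notes in Computer Science, Vol. 577, pp. 569–579, 1992.
12. X. Sun, J. Zhang, and Z. Zhang, A linear algorithm for finding the sink of unique sink orientations on grids, arXiv:1709.08436, 2017.
13. L. G. Valiant, Parallelism in comparison problems, *SIAM J. Comput.* **4** (1975), 348–355.
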